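# Sharp Limits on the Pivot Tolerance in a Modified Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Newton method of Forsgren, Gill and Murray (1989) attains the second-order necessary conditions up to an error fixed by its pivot tolerance. We determine when this error can be removed by a preassigned sequence of tolerances $\epsilon_k\downarrow0$, for functions with a locally Lipschitz Hessian and a compact level set.

A stationary limit point is guaranteed if and only if $\sum\epsilon_k^3=\infty$. A second-order limit point is guaranteed if and only if $\sum\epsilon_k^6=\infty$. The latter condition becomes $\sum\epsilon_k^5=\infty$ for Kurdyka–Łojasiewicz functions, and $\sup_k k\epsilon_k^4=\infty$ for Morse functions. In particular, the iterates can converge to a nondegenerate saddle point while using a direction of negative curvature at all but finitely many steps.

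**Keywords:** Unconstrained minimization, modified Newton method, negative curvature, pivot tolerance, saddle point, lower bound

## 1. Introduction

We consider the method of [FGM89] for minimizing a smooth function $f$ on $\Re^n$. It factorizes the Hessian until the available pivots fall below a multiple of $\epsilon^2$, and then searches along a combination of a descent direction and a direction of negative curvature. By Theorem 7.1 of that report, every limit point is stationary and has no Hessian eigenvalue below $-O(\epsilon^2)$. Any fixed $\epsilon\in(0,1)$ is allowed, so it is natural to seek an exact result by letting $\epsilon$ tend to zero during the run.

This paper finds how fast that can be done. Let $\epsilon_k$ be nonincreasing with limit zero, and let $f$ have a locally Lipschitz Hessian and a compact level set. Each condition below is necessary and sufficient for its conclusion to hold throughout the stated class. The terms are defined in Section 2.

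| Functions | Conclusion | Condition | For $\epsilon_k=(k+2)^{-\nu}$ |
|---|---|---|---|
| all | some limit point is stationary | $\sum\epsilon_k^3=\infty$ | $\nu\le1/3$ |
| Morse | convergence to a local minimizer | $\sup k\epsilon_k^4=\infty$ | $\nu<1/4$ |
| KL | some limit point is second-order | $\sum\epsilon_k^5=\infty$ | $\nu\le1/5$ |
| all | some limit point is second-order | $\sum\epsilon_k^6=\infty$ | $\nu\le1/6$ |

The counterexamples use ordinary backtracking from the unit step, and the first three have four variables. For the original method with constant tolerance, we also show that a Morse function requires $O(\epsilon^{-4})$ negative-curvature iterations. One fixed function and starting point attain this order.

False convergence of Newton's method has been studied by Byrd, Marazzi and Nocedal [BMN04], Mascarenhas [Mas07, Mas08], and Jarre and Toint [JT16]. The closest examples, in [Mas08] and [JT16], have positive-definite Hessians that become singular at a nonstationary limit. In our first two examples the limiting Hessian is nonsingular, and the failure is caused by the direction of negative curvature. Interpolating a function along prescribed iterates is a technique used in [Mas07].

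Cubic decrease estimates are standard in complexity analysis; see Cartis, Gould and Toint [CGT12] and Royer and Wright [RW18]. The sharp order $\delta^{-3}$ in [CGT12] concerns eigenvalues as small as $-\delta$, whereas the limiting Hessians of all our examples have the eigenvalue $-1$. Our use of the Łojasiewicz inequality follows a familiar argument, see [AMA05] and [BST14]. Our last example uses Whitney's idea [Whi35] of a function that is not constant on a curve of stationary points.

Forsgren, Gill and Murray later gave a different partial Cholesky factorization that yields exact second-order conditions [FGM95]. Our lower bounds concern the 1989 rule.

## 2. Basics

### 2.1. Assumptions

**A1.** The function $f$ is $C^2$, and $\nabla^2f$ is Lipschitz on bounded sets.

**A2.** The set $\{x:f(x)\le f(x_0)\}$ is compact.

Arithmetic is exact and no stopping test is applied.

### 2.2. Preassigned parameters

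Fix $h>0$ (called $h_{\min}$ in [FGM89]), $\eta,\gamma\in(0,1)$, $\mu\in(0,\frac12)$ and $0<\alpha_{\min}\le1\le\alpha_{\max}$. A *schedule* is a nonincreasing sequence $\epsilon_k\in(0,1)$ that tends to zero.

### 2.3. The iteration

We recall the method, with $\epsilon=\epsilon_k$, $g=\nabla f(x_k)$ and $H=\nabla^2f(x_k)$. Put $h_k=\max\{h,\max_iH_{ii}\}$. Cholesky elimination with the largest diagonal element as pivot continues until all remaining diagonal elements are less than $\epsilon^2h_k$. After a permutation,
$$H_{11}=R_{11}^TR_{11},\qquad R_{12}=R_{11}^{-T}H_{12},\qquad T=H_{22}-R_{12}^TR_{12}.$$
Let $\rho=\max|T_{ij}|$, with $\rho=0$ if $T$ is empty. The descent direction is $s=-(H_{11}^{-1}g_1,\ g_2/h_k)$.

If $\rho<\epsilon^2h_k/\eta$, then $d=0$. Otherwise
$$d=\pm(-R_{11}^{-1}R_{12}e,\ e),\qquad g^Td\le0.$$
Here $e=e_i$ if some $T_{ii}=-\rho$. Failing that, $e=(e_i-\operatorname{sgn}(T_{ij})e_j)/\sqrt2$, where $|T_{ij}|=\rho$.

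The search direction is $p=s+\beta d$. If $d\ne0$ and $s^THs\ge d^THd$, then $\beta$ is the larger root of $p^THp=d^THd$. In all other cases $\beta=0$.

Given $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, the next iterate is $x_k+\alpha p$, where $\alpha$ is the first of $\alpha_k,\gamma\alpha_k,\gamma^2\alpha_k,\dots$ to satisfy
$$f(x_k+\alpha p)\le f(x_k)+\mu\alpha g^Tp+\tfrac12\mu^2\alpha^2p^THp.\tag{2.1}$$
The last term is omitted if $d=0$.

Lemmas 5.2–5.5 of [FGM89] and their proofs give $\beta\ge0$ and
$$d\ne0\ \Longrightarrow\ p^THp\le d^THd\le-(1-\eta)\rho,\tag{2.2}$$
$$d=0\ \Longrightarrow\ \lambda_{\min}(H)>-n\epsilon^2h_k/\eta.\tag{2.3}$$

### 2.4. Terminology

A point is *second-order* if its gradient is zero and its Hessian is positive semidefinite. A *Morse function* has a nonsingular Hessian at each stationary point.

We call $f$ a *KL function* if, for each stationary point $\bar x$,
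$$\psi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1\tag{2.4}$$
for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. Here $\psi$ may depend on $\bar x$. It is continuous and concave on some $[0,\delta)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\delta)$. Morse functions and real-analytic functions are KL functions.

The letters $c$ and $C$ denote positive constants that may change between occurrences. In Section 3 they depend only on $f$, $x_0$ and the fixed parameters, and not on the tolerance.

## 3. Reduction of the Objective Function

Let $\pi=-g^Ts=\|R_{11}s_1\|^2+h_k\|s_2\|^2$. Since $g$ and $H$ are bounded on the level set,
$$\pi\ge c\|g\|^2\qquad\text{and}\qquad\|s_2\|^2\le C\min\{1,\pi\}.$$

**Lemma 3.1.** *We have $\|s\|\le C\sqrt\pi/\epsilon$ and $\rho\le C/\epsilon^2$. If $d\neq0$, then*
$$\|p\|\le C(\sqrt\pi+\sqrt\rho)/\epsilon.$$

**Proof.** Before elimination step $i$, diagonal element $j>i$ is at most $r_{ii}^2$. The step subtracts $r_{ij}^2$, and later steps do not increase the element. It ends as a positive pivot or as a diagonal element of $T$. Thus $r_{ij}^2\le r_{ii}^2$ in $R_{11}$, and $r_{ij}^2\le r_{ii}^2+\rho$ in $R_{12}$.

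Write $R_{11}=DU$ with $D=\operatorname{diag}(r_{ii})$. The unit triangular matrix $U$ has elements bounded by one, so $\|U^{-1}\|$ is bounded in terms of $n$. As $r_{ii}^2\ge\epsilon^2h$,
$$\|R_{11}^{-1}\|\le C/\epsilon,\qquad\|R_{11}^{-1}R_{12}\|\le C\sqrt{1+\rho/\epsilon^2}.$$
The first inequality gives the bounds on $s$ and $\rho$. If $d\ne0$, then $\rho\ge c\epsilon^2$, and the second gives $\|d\|\le C\sqrt\rho/\epsilon$.

Since $Hd=\pm(0,Te)$, we have $|s^THd|\le C\rho$. The identities
$$s^THs=\|R_{11}s_1+R_{12}s_2\|^2+s_2^TTs_2,\qquad R_{12}^TR_{12}=H_{22}-T$$
give $|s^THs|\le C(\pi+\rho)$. By the quadratic formula and (2.2),
$$\beta\le2\frac{|s^THd|}{|d^THd|}+1+\sqrt{\frac{|s^THs|}{|d^THd|}}\le C\bigl(1+\sqrt{\pi/\rho}\bigr).$$
The bound on $p$ follows. ∎

**Lemma 3.2.** *The reduction $\Delta=f(x_k)-f(x_{k+1})$ satisfies*
$$\Delta\ge c\,\epsilon^{3/2}\|g\|^2\quad\text{if }d=0,\qquad\quad\Delta\ge c\,\epsilon^3(\|g\|^3+\epsilon^3)\quad\text{if }d\ne0.$$

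**Proof.** For steps of length at most one, the error in the quadratic Taylor model is at most $C\alpha^3\|p\|^3$.

Let $d=0$, and assume $g\neq0$. We have $s^THs\le\pi+C\|s\|\|s_2\|\le C\pi/\epsilon$. Hence (2.1) holds whenever $\alpha\le c\min\{\epsilon,(\pi/\|s\|^3)^{1/2}\}$. Such steps have length at most one, because $\pi/\|s\|\le\|g\|$. Backtracking therefore gives
$$\Delta\ge c\min\{\epsilon\pi,(\pi/\|s\|)^{3/2}\}\ge c\,\epsilon^{3/2}\|g\|^2.$$

Let $d\ne0$. If the first trial is accepted, then $\Delta\ge c(\pi+\rho)\ge c(\|g\|^2+\epsilon^2)$, which suffices. Otherwise consider the bounded quantities
$$A=-g^Tp/\|p\|\ge\pi/\|p\|,\qquad B=-p^THp/\|p\|^2\ge c\rho/\|p\|^2.$$
Condition (2.1) holds whenever $\alpha\|p\|\le c\max\{\sqrt A,B\}$, so $\Delta\ge c(A^{3/2}+B^3)$. Lemma 3.1 yields
$$A\ge c\min\{\epsilon\sqrt\pi,\epsilon^2\pi\}\ge c\,\epsilon^2\|g\|^2.$$
If $\pi\le\rho$, it also yields $B\ge c\epsilon^2$. If $\pi>\rho$, it yields $A\ge c\epsilon\sqrt\rho\ge c\epsilon^2$. In either case the result follows. ∎

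## 4. Global Convergence Properties

**Theorem 4.1.** *Assume A1 and A2, and let $\epsilon_k$ be a schedule.*

*(a) If $\sum\epsilon_k^3=\infty$, some limit point is stationary.*

*(b) If $f$ is a Morse function and $\sup k\epsilon_k^4=\infty$, the iterates converge to a local minimizer.*

*(c) If $f$ is a KL function and $\sum\epsilon_k^5=\infty$, some limit point is second-order.*

*(d) If $\sum\epsilon_k^6=\infty$, some limit point is second-order.*

**Proof.** Lemma 3.2 implies $\sum\epsilon_k^3\|g_k\|^3<\infty$, which proves (a).

For the other parts, suppose that no limit point is second-order. By compactness, for all large $k$ either $\|g_k\|\ge c$ or $\lambda_{\min}(H_k)\le-c$. In the second case $d_k\ne0$ for large $k$, by (2.3). With $F_k=f(x_k)-\lim_jf(x_j)$, we obtain
$$F_k-F_{k+1}\ge c\,\epsilon_k^3(\|g_k\|^3+\epsilon_k^3)\tag{4.1}$$
for large $k$. In particular $F_k>0$ and $\sum\epsilon_k^6<\infty$. This proves (d).

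The limit set is compact and $f$ is constant on it. In case (c), cover it by finitely many neighbourhoods on which (2.4) holds, using a linear $\psi$ at nonstationary points. Let $\psi$ be the sum of the corresponding functions. Concavity and (4.1) give, for large $k$,
$$\psi(F_k)-\psi(F_{k+1})\ge\frac{F_k-F_{k+1}}{\|g_k\|}\ge c\,\epsilon_k^5.$$
Thus $\sum\epsilon_k^5<\infty$, which proves (c).

In case (b), a finite cover similarly gives $F_k\le C\|g_k\|^2$. By (4.1),
$$F_{k+1}^{-1/2}-F_k^{-1/2}\ge\tfrac12F_k^{-3/2}(F_k-F_{k+1})\ge c\,\epsilon_k^3.$$
Sum this inequality up to $j=\lfloor k/2\rfloor$, and sum (4.1) from $j$ to $k$. For large $k$,
$$c\,k\epsilon_k^6\le F_j\le C(k\epsilon_k^3)^{-2}.$$
Hence $k\epsilon_k^4$ is bounded, a contradiction.

So in case (b) some limit point $x^*$ is stationary with a positive-definite Hessian. Near $x^*$, and for large $k$, the direction is Newton's and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|$. Since $f$ grows quadratically near $x^*$ and $f(x_k)\downarrow f(x^*)$, late iterates cannot leave a small ball about $x^*$. They therefore converge to $x^*$. ∎

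## 5. Preliminary Constructions

All four examples place a small pivot $\lambda$ beside an off-diagonal element equal to one. The search direction then has length about $1/\lambda$ and can be found explicitly.

**Lemma 5.1.** *Let $\sigma=\pm1$, $0<\xi<h$, $0<\lambda<\min\{1,h/2,\eta/h\}$ and $\omega>\lambda\xi$. Put $Q=\omega+\xi/h$.*

*(i) Suppose that $\lambda\ge\epsilon^2h$,*
$$H=\begin{pmatrix}\lambda&1&0\\1&0&0\\0&0&D\end{pmatrix},\qquad g=(\sigma\omega,\sigma\xi,\tilde g),$$
*where $D_{ii}\le0$, $|D_{ij}|\le1$ and $q=\tilde g^TD\tilde g/h^2\ge0$. Then $d\ne0$, $p^THp=-1/\lambda$, and*
$$p=\bigl(-\sigma(P+Q)/\lambda,\ \sigma P,\ -\tilde g/h\bigr),\qquad P=\sqrt{1+Q^2+\lambda q}.$$

*(ii) Suppose that $\lambda\ge3\epsilon^2h$, $g=(\sigma\omega,\sigma\xi,0)$, and $H$ is the matrix of the form $\lambda u^2+2uv+\lambda\|z-mu\|^2$ in $(u,v,z)$, where $\|m\|\le1$. Then the conclusions of (i) hold with $q=0$, except that the last block of $p$ is $mp_1$.*

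**Proof.** In (i), $h_k=h$, the only pivot is $\lambda$, and $T=\operatorname{diag}(-1/\lambda,D)$. Thus $\rho=1/\lambda$. The condition $\omega>\lambda\xi$ fixes the sign of $d$, and
$$d=\sigma(-1/\lambda,1,0),\qquad s=-(\sigma\omega/\lambda,\ \sigma\xi/h,\ \tilde g/h).$$
Since $s^THs\ge0$, we have $p^THp=d^THd=-1/\lambda$. Also $\lambda p_1+p_2=-\sigma Q$, so $p^THp=(Q^2-p_2^2)/\lambda+q$. Hence $p_2^2=P^2$. As $\sigma p_2=\beta-\xi/h>-1$, it follows that $p_2=\sigma P$.

In (ii), the eigenvalues of the $(u,z)$ block are at least $\lambda/3$, while the diagonal element for $v$ is never positive. This block is therefore $H_{11}$. Since $H_{11}^{-1}e_1=(1,m)/\lambda$, the same calculation applies. ∎

The next lemma lets us adjust derivatives at the iterates.

**Lemma 5.2.** *Let the closed balls with centres $x_k$ and radii $\delta_k\to0$ be disjoint. Let $\|b_k\|\le C\delta_k^2$, and let $E_k$ be symmetric with $\|E_k\|\le C\delta_k$. There is a function with Lipschitz Hessian that has value $0$, gradient $b_k$ and Hessian $E_k$ at $x_k$, and vanishes to second order outside the open balls. On ball $k$ its magnitude is at most $\|b_k\|\delta_k+\|E_k\|\delta_k^2$, and its gradient is $O(\|b_k\|+\|E_k\|\delta_k)$.*

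**Proof.** Multiply the prescribed quadratic at $x_k$ by a fixed smooth cutoff scaled to ball $k$, and sum over $k$. The terms have disjoint supports, uniformly bounded third derivatives, and $C^2$ norms tending to zero. ∎

It will be enough to construct the iterates from some index $K$ onward.

**Lemma 5.3.** *Let $f$ be coercive and satisfy A1, and let $\{x_k\}_{k\ge K}$ be generated with $\alpha_k=1$ and tolerances $\epsilon_k$. Let $U$ be an open ball, containing no iterate, on which $f$ is $C^\infty$ and $\nabla f\ne0$. Then $f$ can be changed on a compact subset of $U$ so that the sequence is the tail of a run starting at $k=0$. All new stationary points are nondegenerate.*

**Proof.** Choose distinct $x_0,\dots,x_{K-1}\in U$. Add a nonnegative smooth function, compactly supported in $U$, so that $H_k=hI$ and $g_k=h(x_k-x_{k+1})$ for $k<K$. The new values at these points can be made large, and decreasing fast enough that each unit Newton step is accepted. For $k\ge K$, the data at the iterates are unchanged and rejected trial values can only increase.

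The new stationary points form a compact set, which avoids the iterates and on which the added function is positive. Take a cutoff equal to one near this set, whose support has the same two properties. Add its product with a small generic linear function. By Sard's theorem the resulting stationary points in $U$ are nondegenerate, and the total addition remains nonnegative. ∎

Given $\zeta\in(0,1)$, a *scale sequence* is a sequence $t_k\to0$ of powers of $\zeta$ with $t_{k+1}\in\{t_k,\zeta t_k\}$. A *stage* is a maximal set of indices on which $t_k$ is constant.

**Lemma 5.4.** *If $b_k>0$ is nonincreasing and $\sum b_k^3<\infty$, then for each $K$ there is a scale sequence $t_k\ge b_k$, $k\ge K$, with*
$$\sum_{k\ge K}t_k^3\le\frac1{\zeta^3(1-\zeta^3)}\sum_{k\ge K}b_k^3.$$

**Proof.** Let $t_k$ be the least power of $\zeta$ that is at least $b_k$ and, if $k>K$, at least $\zeta t_{k-1}$. Sum the inequalities $t_k^3\le\zeta^{-3}b_k^3+\zeta^3t_{k-1}^3$, omitting the last term for $k=K$. ∎

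## 6. A Construction in Four Variables

In this construction a variable $u$ alternates between approximately $t_k$ and $-t_k$, which keeps the steps short. The reduction demanded by the linesearch comes from a slow descent on a convex function $r(y)$.

Fix $\ell_-$ and $\ell_+$ such that
$$\frac{6\mu}{1-\mu}<\ell_-<\gamma\ell_+,\qquad\ell_+<\frac{6\mu+6(1/\gamma-1)}{1-\mu}.\tag{6.1}$$
This is possible because $\mu<1$. Consider the following conditions on data indexed by $k\ge K$.

**C1.** The sequence $t_k$ is a scale sequence with $\sum t_k^3\le\tau$.

**C2.** The numbers $a_k\le\kappa t_k^2$ are powers of $\gamma$, nonincreasing, and constant on stages.

**C3.** The function $r$ is even, with $r(0)=0$, $r'(y)>0$ for $y>0$, and Lipschitz $r''\in[0,1]$. The numbers $y_k>0$ satisfy
$$y_{k+1}=y_k-\frac{a_kr'(y_k)}h,\qquad\ell_k:=\frac{a_kr'(y_k)^2}{h\,t_k^3}\in[\ell_-,\ell_+].$$
On each stage the total variation of $r''(y_k)$ is at most two.

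We describe points by $(u,v,y,w)$. The coordinates used by the method are $u$, $v$, $(y+w)/\sqrt2$ and $(y-w)/\sqrt2$. This rotation prevents $r''$ from being chosen as a pivot.

**Lemma 6.1.** *There are $\zeta\in(0.9,1)$ and $\kappa,\tau>0$, depending only on the fixed parameters and satisfying $\zeta\gamma\ell_+\ge\ell_-$, with the following property. For any data satisfying C1–C3, there are a coercive function $f$ satisfying A1 and points*
$$x_k=(u_k,v_k,y_k,0)\to\bar x=(0,0,\bar y,0)$$
*such that:*

*(i) If $2h\epsilon_k^2t_k\le a_k$, the iteration at $x_k$ with $\alpha_k=1$ has $d_k\ne0$ and produces $x_{k+1}$.*

*(ii) At $\bar x$ the gradient has norm $r'(\bar y)$, and the Hessian has eigenvalues $1,-1,-1,r''(\bar y)$.*

*(iii) The function $f$ is a KL function, and it is a Morse function if $r''(0)>0$.*

**Proof.** We take $\zeta$ near one and $\kappa$ small, and then take $\tau$ small. Constants in $O(\cdot)$ may depend on $\zeta$, $\kappa$ and the fixed parameters, but not on the data. Put $\sigma_k=(-1)^k$.

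*Step 1: the amplitudes.* Let $n_k\ge1$ count the indices from $k$ to the end of its stage, inclusive. Define
$$\xi_k=t_k\bigl(1-(1-\zeta)2^{-n_k}\bigr),\qquad u_k=\sigma_k\xi_k,\qquad\hat\lambda_k=\frac{a_k(1+\xi_k/h)}{\xi_k+\xi_{k+1}}.$$
The $\xi_k$ decrease strictly and lie in $[(1+\zeta)t_k/2,\ t_k)$. For small $\tau$ we have $\hat\lambda_k\le0.6\,a_k/t_k\le\kappa\xi_k$.

If $k$ and $k+1$ are in the same stage, then $a_k=a_{k+1}$ and $\xi_{k+1}-\xi_{k+2}\le4(\xi_k-\xi_{k+1})$. Otherwise $\xi_k-\xi_{k+1}\ge(1-\zeta)t_k/2$. In both cases
$$|\hat\lambda_k-\hat\lambda_{k+1}|=O(\xi_k-\xi_{k+1}).$$
Let $\varphi_1$ interpolate the points $(\xi_k,\hat\lambda_k)$ piecewise linearly, with $\varphi_1(0)=0$ and $\varphi_1$ constant beyond $\xi_K$. Then $\varphi_1$ is Lipschitz and $0\le\varphi_1(u)\le\kappa u$.

*Step 2: the basic function.* For each $t=\zeta^j$, $j\in\mathbb Z$, place a symmetric triangular hump of area $3(1-\zeta^2)t^2$ on $[\zeta t,(1+\zeta)t/2]$. The sum $\varphi_2$ of these humps is Lipschitz, vanishes at every $\xi_k$, and has integral $3t^2$ over each $[0,t]$.

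Let $\varphi$ be even, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\varphi_1+\varphi_2$ for $u>0$. Then
$$\zeta^2\le\varphi'(u)/(3u^2)\le\zeta^{-2}+\kappa\qquad(u>0).$$
Using a fixed cutoff, blend $\varphi$ into $|u|^3$ on $\frac14\le|u|\le\frac12$, so that $\varphi=|u|^3$ beyond. As $\zeta\to1$ and $\kappa\to0$,
$$\varphi(u)/u^3\to1,\qquad\varphi'(u)/(3u^2)\to1\qquad\text{uniformly for }u>0.\tag{6.2}$$
With $\Lambda(v)=\max\{|v|-1,0\}^3$, define the coercive function
$$f_0=uv+\varphi(u)+\Lambda(v)+r(y)-\tfrac12w^2+\Lambda(w).$$

*Step 3: the exact iterates.* Put $q_k=r''(y_k)r'(y_k)^2/h^2$. By C3, $\hat\lambda_kq_k=O(t_k^2)$. Consider sequences $(v_k,\lambda_k)$ in the product of intervals
$$|v_k|\le2a_k,\qquad|\lambda_k/\hat\lambda_k-1|\le t_k.\tag{6.3}$$
For such a sequence let
$$\omega_k=\varphi'(\xi_k)+\sigma_kv_k,\qquad Q_k=\omega_k+\xi_k/h,\qquad P_k=\sqrt{1+Q_k^2+\lambda_kq_k},$$
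and define a new sequence by
$$v_k^+=-\sum_{j\ge k}\sigma_ja_jP_j,\qquad\lambda_k^+=\frac{a_k(P_k+Q_k)}{\xi_k+\xi_{k+1}}.\tag{6.4}$$
Since $\omega_k=O(t_k^2)$, we have $\lambda_k^+=\hat\lambda_k(1+O(t_k^2))$ and
$$P_j=\Bigl(1+\frac{\xi_j^2}{2h^2}\Bigr)+\frac{\hat\lambda_jq_j}2+O(t_j^3).$$

We bound the contributions of these three terms to $v_k^+$.

- The first gives an alternating series with decreasing terms, of magnitude at most $a_k(1+O(t_k^2))$.
- On a stage, $a_j\hat\lambda_jq_j$ is a constant multiple of the product of $r''(y_j)$ and the monotone sequences $1+\xi_j/h$, $(\xi_j+\xi_{j+1})^{-1}$ and $r'(y_j)^2$. Its size and total variation there are $O(a_jt_j^2)$. The same bound holds for its alternating sum over any consecutive part of the stage. Summing over stages gives $O(a_kt_k^2)$.
- The third is absolutely summable and contributes $O(a_k\tau)$.

For small $\tau$, therefore, (6.4) maps the compact convex set (6.3) into itself. The map is continuous in the product topology, because only the third part of the series depends on the unknowns, and that part converges uniformly. The Schauder–Tychonoff theorem provides a fixed point. It satisfies
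$$u_{k+1}-u_k=-\frac{a_k\sigma_k(P_k+Q_k)}{\lambda_k},\qquad v_{k+1}-v_k=a_k\sigma_kP_k.\tag{6.5}$$
For small $\kappa$ it also satisfies $a_k/(2t_k)\le\lambda_k\le\kappa t_k$ and $\omega_k>\lambda_k\xi_k$.

We have $\lambda_k-\hat\lambda_k=O(t_k^3)$ and $y_k-y_{k+1}\ge\ell_-t_k^3/r'(y_K)$. Apply Lemma 5.2, with $b_k=0$ and radii a small fixed multiple of $t_k^3$, to change the $(u,u)$ element of the Hessian at $x_k$ from $\hat\lambda_k$ to $\lambda_k$. Call the result $f=f_0+E$. Then
$$E=O(|u|^9),\qquad\nabla E=O(u^6),\tag{6.6}$$
and $E$ is supported where $|u|\le2t_K$. Statement (ii) follows.

*Step 4: the linesearch.* In the last two coordinates of the method, the Hessian at $x_k$ has diagonal elements $(r''-1)/2$ and off-diagonal element $(r''+1)/2$. Under the hypothesis of (i), Lemma 5.1(i) applies. By (6.5) and C3, $x_k+a_kp_k=x_{k+1}$.

Consider a trial step $\theta a_k$ with $\theta\ge1$. Write $\approx$ for equality up to $\delta\theta^3t_k^3$, where our choice of $\zeta$, $\kappa$ and $\tau$ makes $\delta$ as small as we wish. At the trial point,
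$$u=\sigma_k\bigl(\xi_k-\theta(\xi_k+\xi_{k+1})\bigr),\qquad|v|\le4\kappa\theta t_k^2,\qquad w=0.$$
By (6.2), (6.6) and C3,
$$\varphi(u)-\varphi(u_k)\approx\bigl((2\theta-1)^3-1\bigr)t_k^3,\qquad r(y)-r(y_k)\approx-\theta\ell_kt_k^3,$$
while $uv-u_kv_k\approx0$ and $E\approx0$. For the right side of (2.1),
$$\theta a_kg_k^Tp_k=\theta\bigl(-\omega_k(\xi_k+\xi_{k+1})+a_k\xi_kP_k-\ell_kt_k^3\bigr)\approx-\theta(6+\ell_k)t_k^3,$$
and $a_k^2|p_k^TH_kp_k|=a_k^2/\lambda_k\le2\kappa t_k^3$.

Apart from the nonnegative term $\Lambda(v)$, which vanishes at $\theta=1$, the left side of (2.1) minus the right side is therefore
$$\approx\bigl[(2\theta-1)^3-1+6\mu\theta-(1-\mu)\ell_k\theta\bigr]t_k^3.$$
At $\theta=1$ the bracket is negative by (6.1), uniformly in $k$. For $\theta\ge1/\gamma$ it is positive, by (6.1) and the inequality $(2\theta-1)^3-1\ge6\theta(\theta-1)$. Since it grows like $8\theta^3$, it is at least $c\theta^3$ on that range. Thus $a_k$ is accepted and every larger power of $\gamma$ is rejected. This proves (i).

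*Step 5: the stationary points.* In the correction balls, $\partial f/\partial v=u+O(u^6)\ne0$. Elsewhere, stationarity means
$$v=-\varphi'(u),\qquad u=-\Lambda'(v),\qquad y=0,\qquad w=\Lambda'(w).$$
Either $u=v=0$, or $|v|>1$ and $|u|=3(|v|-1)^2>\frac12$. In the latter case $\varphi''(u)\Lambda''(v)=36|u|(|v|-1)>1$. The $(u,v)$ block of the Hessian is nonsingular in both cases. Also, either $w=0$ or $\Lambda''(w)>1$. Hence $f$ is a Morse function if $r''(0)>0$.

Near a stationary point $x^*$, let $R$ be the distance from $(u,v,w)$ to $(u^*,v^*,w^*)$, and let $F=f(x)-f(x^*)$. By (6.6) and the nonsingularity just shown,
$$\|\nabla f\|\ge c(R+|r'(y)|),\qquad F\le CR^2+r(y).$$
If $F>0$, one of the last two terms is at least $F/2$. Hence (2.4) holds with $\psi(F)=C(\sqrt F+r^{-1}(F/2))$, where $r^{-1}$ is the concave inverse of $r$ on $[0,\infty)$. ∎

## 7. Necessity of the Conditions

**Theorem 7.1.** *Fix any parameters as in Section 2.2 and any schedule. In each case below there are $f$ and $x_0$, satisfying A1 and A2, for which the iterates with $\alpha_k=1$ converge to a point $\bar x$ with $\lambda_{\min}(\nabla^2f(\bar x))=-1$, and $d_k\ne0$ for all large $k$.*

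*(a) If $\sum\epsilon_k^3<\infty$, then $f$ can be a Morse function on $\Re^4$, with $\nabla f(\bar x)\ne0$ and $\nabla^2f(\bar x)$ nonsingular.*

*(b) If $\sup k\epsilon_k^4<\infty$, then $f$ can be a Morse function on $\Re^4$, with $\nabla f(\bar x)=0$.*

*(c) If $\sum\epsilon_k^5<\infty$, then $f$ can be a KL function on $\Re^4$, with $\nabla f(\bar x)=0$.*

*(d) If $\sum\epsilon_k^6<\infty$, then one can have $\nabla f(\bar x)=0$, with $n$ an absolute constant.*

We construct the iterates for $k\ge K$. Each function below is $C^\infty$ with nonzero gradient on some ball far from these iterates, so Lemma 5.3 supplies the first $K$ steps.

**Proof of (a).** Use Lemma 5.4 with $b_k=\epsilon_k\sqrt{2h/(\gamma\ell_+)}$. Let $a_k$ be the largest power of $\gamma$ not exceeding $\ell_+t_k^3$, so that $a_k\ge2h\epsilon_k^2t_k$. Take $r(y)=y^2/2$, $y_K=\sqrt h$ and $y_{k+1}=(1-a_k/h)y_k$.

For large $K$, the sum $\sum a_k$ is so small that $\zeta\le y_k^2/h\le1$ for all $k\ge K$. Then C1–C3 hold and $\bar y>0$. Apply Lemma 6.1. ∎

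**Proof of (b) and (c).** Put $G(t)=\sqrt{h\ell_+t/\kappa}$. Given $r$ as in C3 and a small $y_K>0$, generate the data recursively. Let $t_k$ be the power of $\zeta$ with
$$G(\zeta t_k)<r'(y_k)\le G(t_k),$$
let $a_k$ be the largest power of $\gamma$ not exceeding $\kappa t_k^2$, and define $y_{k+1}$ by C3.

Then $\zeta\gamma\ell_+\le\ell_k\le\ell_+$. Since $r''\le1$, we have $r'(y_{k+1})\ge(1-a_k/h)r'(y_k)$. So $y_k$ stays positive and no power of $\zeta$ is skipped. Moreover $r(y_k)-r(y_{k+1})\ge\ell_-t_k^3/2$, which gives C1 when $y_K$ is small. It remains to choose $r$, subject to the variation bound in C3, so that
$$t_k\ge A\epsilon_k^2,\qquad\text{where }A=2h/(\gamma\kappa).\tag{7.1}$$
Lemma 6.1 then applies, with $\bar y=0$.

For (b), take $r(y)=by^2/2$ with $0<b\le1$. Then $r'(y_{k+1})=(1-ba_k/h)r'(y_k)$ and $a_k\le Cr'(y_k)^4$. Thus $r'(y_{k+1})^{-4}\le r'(y_k)^{-4}+Cb$, and
$$t_k^{-2}\le C\bigl(t_K^{-2}+b(k-K)\bigr),\tag{7.2}$$
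with $C$ independent of $b$. Choose $b$ so that $CbA^2k\epsilon_k^4\le1$ for all $k$. Next choose a sufficiently small starting value of $y$, which fixes the starting scale $t_K$. Finally choose the starting index $K\ge1/(bt_K^2)$. Then $t_k^{-2}\le Cbk$, and (7.1) follows.

For (c), let $N_j$ count the indices $k$ with $\zeta^{j+1}<A\epsilon_k^2\le\zeta^j$. The hypothesis gives $\sum_jN_j\zeta^{5j/2}<\infty$. A step with $t_k\le\zeta^{j-1}$ changes $y$ by at most $C_1\zeta^{5j/2}$, with $C_1$ independent of $r$. Define the summable lengths
$$L_j=C_1(N_j+1)\zeta^{5j/2}+\zeta^{j/4},$$
and the intervals $I_j=(\sum_{i>j}L_i,\ \sum_{i\ge j}L_i]$ for $j\ge j_0$.

On $I_j$, let $r''$ be a symmetric triangular hump of area $G(\zeta^j)-G(\zeta^{j+1})=O(\zeta^{j/2})$. Set $r''=0$ to the right of $I_{j_0}$, and extend $r$ evenly with $r(0)=r'(0)=0$. Since $L_j\ge\zeta^{j/4}$, the humps have bounded slopes and heights $O(\zeta^{j/4})$. For large $j_0$ the requirements on $r$ in C3 hold.

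Choose $K$ with $A\epsilon_K^2\le\zeta^{j_0}$, and let $y_K$ be the right endpoint of $I_{j_0}$, which is small for large $j_0$. We have $t_k=\zeta^j$ exactly when $y_k\in I_j$, and this occurs for at least $N_j$ indices. Since the schedule is nonincreasing, (7.1) follows. ∎

By Theorem 4.1(c), part (d) requires in general a function that violates (2.4). We use two classical results.

First, Assouad's embedding theorem [Ass83] gives an integer $N$ and a map $\Gamma$ from $[0,1]$ into the open unit ball of $\Re^N$ such that
$$c|s-s'|^{1/3}\le\|\Gamma(s)-\Gamma(s')\|\le C|s-s'|^{1/3}.$$

Second, suppose that a function $W$ on a compact set satisfies $|W(z)-W(z')|\le C\|z-z'\|^3$. Whitney's extension theorem [Ste70, Chapter VI, Theorem 4] extends it to a function with Lipschitz Hessian whose first and second derivatives vanish on that set.

Hence there is such a function $W$, which we may take compactly supported, with $W(\Gamma(s))=s$.

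**Proof of (d).** Fix $\zeta\in(0.9,1)$ with $1+\zeta>2\gamma$. Let $\ell>0$ be small, and put $\kappa=\ell/9$. Use Lemma 5.4 with $b_k=6h\epsilon_k^2/(\gamma\kappa)$ and $K$ large. Let $a_k$ be the largest power of $\gamma$ not exceeding $\kappa t_k^2$. Define
$$\omega_k=2\kappa t_k^2,\qquad Q_k=\omega_k+t_k/h,\qquad P_k=\sqrt{1+Q_k^2},\qquad\lambda_k=\frac{a_k(P_k+Q_k)}{t_k+t_{k+1}}.$$
Then $3h\epsilon_k^2\le a_k/(2t_k)\le\lambda_k\le\kappa t_k$. With $\sigma_k=(-1)^k$, let $x_k=(u_k,v_k,z_k)\in\Re^{N+2}$ be given by
$$u_k=\sigma_kt_k,\qquad v_k=-\sum_{j\ge k}\sigma_ja_jP_j,\qquad z_k=\Gamma\Bigl(\ell\sum_{j\ge k}t_j^3\Bigr).$$
The alternating series gives $|v_k|\le2a_k$. For small $\ell$, the vector $m_k=(z_{k+1}-z_k)/(u_{k+1}-u_k)$ has norm at most one.

Start from the coercive function
$$f_0=uv+|u|^3+W(z)+\Lambda(v)+\Lambda(\|z\|).$$
For $j>k$ we have $\|z_j-z_k\|\ge c\ell^{1/3}t_k$. So the balls of radius $\delta t_k$ about $x_k$ are disjoint if $\delta$ is small.

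Use Lemma 5.2 to make the gradient at $x_k$ equal to $(\sigma_k\omega_k,\sigma_kt_k,0)$, and the Hessian equal to that of Lemma 5.1(ii) with $\lambda_k$ and $m_k$. The required corrections are $O(t_k^2)$ and $O(t_k)$, respectively. The resulting $f$ satisfies $|f-f_0|\le C\delta|u|^3$ with $C$ absolute. By Lemma 5.1(ii), $d_k\neq0$ and $x_k+a_kp_k=x_{k+1}$.

The step $a_k$ reduces $f$ by at least $(\ell-4\kappa)t_k^3=5\kappa t_k^3$. The reduction required by (2.1) is at most $2t_k\omega_k+a_kt_k\le5\kappa t_k^3$, so this step is acceptable.

At a trial step $\theta a_k$ with $\theta\ge1/\gamma$, the choice of $\zeta$ gives $|u|^3-t_k^3\ge c_0\theta^3t_k^3$, where $c_0>0$ depends only on $\zeta$ and $\gamma$. The term $W$ changes by at most $C\ell\theta^3t_k^3$, because its first two derivatives vanish at $z_k$. The term $uv$ and the corrections contribute at most $C(\kappa+\delta)\theta^3t_k^3$, and the terms $\Lambda$ cannot decrease. For small $\ell$ and $\delta$ the objective increases, so the step is rejected.

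Finally, $x_k\to(0,0,\Gamma(0))$. At that point the gradient is zero and the Hessian is that of $uv$. ∎

## 8. The Method with Constant Tolerance

Lemma 6.5 of [FGM89] shows that only finitely many $d_k$ are nonzero when $\epsilon$ is constant. Under A1 and A2, Lemma 3.2 bounds their number by $O(\epsilon^{-6})$. For Morse functions we obtain the exact order.

**Corollary 8.1.** *Let $f$ be a Morse function satisfying A1 and A2. With constant tolerance $\epsilon$, at most $C\epsilon^{-4}$ iterations have $d_k\ne0$, where $C$ is independent of $\epsilon$. There are one such function on $\Re^4$ and one starting point for which, with $\alpha_k=1$ and every sufficiently small $\epsilon$, the first $\lfloor c\,\epsilon^{-4}\rfloor$ iterations all have $d_k\ne0$.*

**Proof.** The level set contains finitely many stationary points. Let $V_k$ be the distance from $f(x_k)$ to the set of their objective values. Nondegeneracy gives $V_k\le C\|g_k\|^2$. By Lemma 3.2, an iteration with $d_k\ne0$ reduces $f$ by at least $c\epsilon^3(V_k+\epsilon^2)^{3/2}$.

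The objective values with $2^i\epsilon^2\le V_k+\epsilon^2<2^{i+1}\epsilon^2$ lie in a bounded number of intervals of length $O(2^i\epsilon^2)$. They account for $O(1+2^{-i/2}\epsilon^{-4})$ such iterations. Summing over the $O(\log(2/\epsilon))$ relevant integers $i\ge0$ proves the upper bound.

For the lower bound, use the construction for Theorem 7.1(b) with $b=1$ and $K=0$. Neither $f$ nor the points $x_k$ depend on the tolerance. By (7.2), condition (7.1) holds for all $k\le c\,\epsilon^{-4}$ when $\epsilon$ is small. Apply Lemma 6.1(i). ∎

## 9. Discussion

Section 9 of [FGM89] asks whether a nonzero direction of negative curvature should always be used. With a vanishing tolerance, always using it can destroy even first-order convergence. The first estimate of Lemma 3.2 uses only $p=s$ and the ordinary Armijo test. The method that discards $d$ therefore has a stationary limit point whenever $\sum\epsilon_k^{3/2}=\infty$. For $\epsilon_k=(k+2)^{-1/2}$ that method keeps this guarantee, while by Theorem 7.1(a) the full method loses it.

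The lower bounds apply to schedules fixed in advance. Suppose instead that the tolerance is halved only when $d_k=0$ and $\|g_k\|\le\epsilon_k$. Lemma 3.2 shows that this happens infinitely often, and (2.3) then gives a second-order limit point.

Parts (a), (c) and (d) of Theorem 4.1 concern some limit point, not every limit point. The examples use specially chosen starting points and are not analytic. For analytic functions, Theorem 4.1(c) gives a sufficient condition, but we have not shown it to be necessary.
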